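# Every Stable Linear TD Rule Is a Chain of Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference (TD) learning can diverge under function approximation. Two arguments are known that exclude this for every choice of features. One shows that the expected update is monotone, as for emphatic TD and gradient TD. The other arranges several value functions in a chain, so that none bootstraps off-policy on itself.

We prove that for linear rules there is no third argument. Consider a rule with any number of value functions and any feature-independent returns, traces and gradient corrections. If its expected update never diverges, then a constant recombination turns it into a chain of monotone links. For importance-sampling rules and unrestricted policies we determine all possible links. The target policy can enter a link only through the antisymmetric coupling of gradient TD. Without that coupling, every link is on-policy.

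When the importance ratios are bounded, we determine how accurate a stable semi-gradient rule with bounded conditional variance can be. Reducing the bias on benign problems forces a large error on other, well-conditioned problems, and chained TD attains this trade-off exactly. We also give a shorter chain whose length is within one value function of the minimum for one-step rules.

---

An agent that learns off-policy predicts the value of one policy from the experience of another. In combination with bootstrapping and function approximation this can diverge (Baird 1995), a phenomenon known as the deadly triad (Sutton and Barto 2018).

Most guarantees that hold for arbitrary features show that the matrix of the expected update has a positive semidefinite symmetric part. We call such an update *monotone*. This argument covers on-policy TD (Tsitsiklis and Van Roy 1997), emphatic TD (Sutton, Mahmood, and White 2016; Hallak et al. 2016) and GTD2 (Sutton et al. 2009; Liu et al. 2015).

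Fixed-horizon TD (De Asis et al. 2020) and chained TD (Schmitt, Shawe-Taylor, and van Hasselt 2022) use a different argument. Each value function bootstraps on its predecessor, which makes the update matrix block triangular. Schmitt et al. ask for an algorithm that is both stable and of low bias. Chained TD is always stable, and its bias vanishes under a spectral condition that can fail.

A chain is only one way to couple value functions. One could add feedback loops, signed coefficients, several time scales, or multi-step returns that mix both policies. In this paper we ask which of these designs are stable, and how accurate the stable ones can be.

Our main result is a converse to the two stability arguments. Up to a constant recombination, the linear rules that never diverge exponentially are exactly the chains of monotone links (Theorem 1). For importance-sampling rules this becomes an explicit condition on the coefficients (Theorem 2). Chaining is therefore necessary: a semi-gradient rule of this kind that is stable for all policies is a chain of on-policy learners.

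We then show that the weakness of chained TD is unavoidable. Let the discount be $0.99$ and the importance ratios at most $2$. Take any stable semi-gradient rule whose weights have bounded conditional second moments. Suppose it halves the error of the uncorrected on-policy estimate on benign problems. Then it multiplies that error by more than $10^{10}$ on some problem with two features, on which GTD2 finds the true values. Chained TD meets the general form of this bound with equality (Theorem 3). Its length, however, can be improved, and we find the optimal length (Theorem 4).

## 1 Background

An *environment* consists of a finite MDP, a behaviour policy $\mu$, a target policy $\pi$ that only takes actions that $\mu$ can take, and a stationary distribution of $\mu$ with full support. We write $D_\mu$ for the diagonal matrix of this distribution and $P_\mu,P_\pi$ for the transition matrices. Expectations refer to the stationary trajectory $(S_t,A_t)_{t\in\mathbb Z}$ of $\mu$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. The discount $\gamma\in(0,1)$ is fixed.

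A *problem* is an environment together with rewards and a feature matrix $\Phi$ with linearly independent columns. Put $\phi_t=\phi(S_t)$ and

$$
X=\Phi^\top D_\mu\Phi,\qquad Y=\Phi^\top D_\mu P_\pi\Phi,\qquad A_\pi=X-\gamma Y,\qquad b_\pi=\mathbb E[\rho_0R_1\phi_0].
$$

The features are *whitened* if $X=I$.

Chained TD learns $\theta^0$ by on-policy TD, with limit $\theta_\mu$. For $k\ge1$ its expected update is $\theta^k\leftarrow\theta^k+\alpha(b_\pi+\gamma Y\theta^{k-1}-X\theta^k)$. If $A_\pi\theta_\pi=b_\pi$, the limits satisfy

$$
\theta^k-\theta_\pi=(\gamma X^{-1}Y)^k(\theta_\mu-\theta_\pi) \tag{1}
$$

(Schmitt et al. 2022, Proposition 2). Like that paper, we analyse expected updates.

Earlier characterisations fix an algorithm and describe the problems that it solves. Examples concern fitted Q-iteration and least-squares TD (Perdomo et al. 2023), and TD and its target-network variants (Wu, Greenwald, and Parr 2025). We fix the problems and describe the algorithms. With one value function this is elementary, since a direction of non-monotonicity can serve as a divergent feature. The difficulty is that several value functions share their features.

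The closest mathematical precedents come from other fields. Linear matrix pencils that are never singular have recursive positivity certificates (Klep, Pascoe, and Volčič 2017; Volčič 2019), and they are triangular when no transposes occur (Klep and Volčič 2017). Convexifying a quadratic image by combining non-interacting signals is familiar from robust control (Megretski and Treil 1993). Section 3.1 follows these ideas. The limiting argument of Section 3.2 lets us treat arbitrary classes of environments, singular update matrices and environment-dependent step sizes.

Solvers without access to the transpose are known to be slow in high dimension (Nachtigal, Reddy, and Trefethen 1992; Dereziński, Epperly, and Meyer 2026). The obstruction in Section 4 applies to non-adaptive rules, already in dimension two and for any number of iterations. Its examples build on the use of growing features to hide rewards (Amortila, Jiang, and Xie 2020; Wang, Foster, and Kakade 2021).

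## 2 Rules, Links and Chains

**Definition 1.** A *rule* maintains $K$ value functions $v^k=\Phi\theta^k$ with expected update

$$
\theta^k\leftarrow\theta^k+\alpha\,\mathbb E\Big[\phi_0\sum_{n\in\mathbb Z}\Big(h^k_nR_{n+1}-\sum_{j=1}^Kg^{kj}_n\,v^j(S_n)\Big)\Big]. \tag{2}
$$

The *weights* $g_n^{kj},h_n^k$ are fixed real functions of the sequence $(A_t,\mu(\cdot|S_t),\pi(\cdot|S_t))_{t\in\mathbb Z}$. In each environment their expected absolute values are summable over $n$. The *prediction* is $\hat\theta=\sum_kc_k\theta^k$ for fixed real $c_k$. The rule is *semi-gradient* if all weights with $n<0$ vanish.

By stationarity, (2) includes multi-step returns, eligibility traces and emphatic weights. Gradient corrections are terms with $n<0$.

On whitened features, momentum, averaged target networks and weight decay are terms with $n=0$, and preconditioning by $X^{-1}$ has no effect. Our necessary conditions assume stability only on whitened features, so they constrain these variants too.

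Stacking the parameters turns (2) into $\Theta\leftarrow\Theta+\alpha(b-M\Theta)$. The *key matrix* $M$ has blocks

$$
M_{kj}=\Phi^\top G_{kj}\Phi,\qquad G_{kj}(s,s')=\sum_n\mathbb E\big[g_n^{kj}\mathbf 1\{S_0=s,\ S_n=s'\}\big].
$$

The block matrix $G=G^e$ depends on the environment $e$ but not on the features. For $K\times K$ matrices $L,U$ we abbreviate $(L\otimes I)G(U\otimes I)$ to $LGU$, and likewise for $M$.

**Definition 2.** A rule is *stable* on a problem if all eigenvalues of $M$ have positive real part. It is *safe* on a class of environments if no eigenvalue of $M$ has negative real part, for any environment in the class and any features.

Safety is a minimal requirement, since an eigenvalue with negative real part causes exponential divergence for every step size. It is also enough to compute a unique fixed point. If the rule is safe and $M$ is invertible, the extragradient iteration $\Theta\leftarrow\Theta+\alpha(I-\alpha M)(b-M\Theta)$ converges for small $\alpha$. Indeed, $|1-\alpha x+\alpha^2x^2|<1$ for small $\alpha$ whenever $x\neq0$ and $\operatorname{Re}x\ge0$.

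**Definition 3.** Fix a class of environments.

- A rule is *monotone* if $v^\top G^ev\ge0$ for every $e$ and every $K$-tuple $v$ of functions on its states.
- A rule is a *chain* if $\{1,\dots,K\}$ splits into consecutive groups such that $G^e_{kj}=0$, for every $e$, whenever $j$ lies in a later group than $k$. The diagonal blocks are its *links*.
- The rules $G$ and $LGU$ are *equivalent* if $L$ and $U$ are invertible and do not depend on the environment.

Here $L$ recombines the updates and $U$ changes variables. After transforming $b$ and $c$ accordingly, equivalent rules make the same predictions at their fixed points.

Chained TD has the monotone links $D_\mu(I-\gamma P_\mu),D_\mu,\dots,D_\mu$. Emphatic TD is a single monotone link. So is GTD2, whose key matrix is

$$
\begin{pmatrix}0&-A_\pi^\top\\ A_\pi&X\end{pmatrix}. \tag{3}
$$

TDC is equivalent to GTD2, because its main update is the sum of the two GTD2 updates.

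A *mixture* of environments $e_1,\dots,e_m$ is their disjoint union, with stationary mass $p_i>0$ on $e_i$. Its matrix $G$ is the direct sum of the matrices $p_iG^{e_i}$. Classes closed under mixtures include all environments, all on-policy environments, and all environments with a given bound on $\rho_t$.

Mixtures are reducible Markov chains. For a rule that uses finitely many time steps, admitting them does not change what safety means in these three classes. Restarting from the stationary distribution with a small probability makes the Markov chain irreducible, and $M$ is continuous in this probability.

## 3 Analysis

**Theorem 1.** Let $\mathcal E$ be a class of environments closed under mixtures. For any rule with $K$ value functions, the following are equivalent.

**(a)** For each $e\in\mathcal E$ there is an invertible $K\times K$ matrix $\Lambda_e$ such that $\Lambda_eM$ has no negative real eigenvalue for any whitened features of dimension at most $K$.

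**(b)** On $\mathcal E$, the rule is equivalent to a chain of monotone links.

**(c)** There is a single invertible $K\times K$ matrix $\Lambda$ such that $\Lambda G$ is safe on $\mathcal E$.

Every safe rule satisfies (a) with $\Lambda_e=I$. Condition (a) also permits a separate step size for each value function, tuned to the environment.

Clearly (c) implies (a). Suppose that $LGU$ is a chain of monotone links. Then $LMU$ is block triangular, and its diagonal blocks have positive semidefinite symmetric parts. Its eigenvalues therefore have nonnegative real part. The matrix $ULM$ is similar to it, so (b) implies (c) with $\Lambda=UL$.

The rest of the analysis has three steps:

1. Section 3.1 shows that, under (a), a slightly perturbed rule can be made monotone on any finite set of environments.
2. Section 3.2 shows that these monotone rules degenerate into a chain as the set grows. This proves (b).
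3. Section 3.3 determines the possible links when the policies are unrestricted.

### 3.1 Viewing Stability as Convex Separation

**Proposition 1.** Assume (a), and let $e_1,\dots,e_n\in\mathcal E$ and $\eta>0$. There are $K\times K$ matrices $E$ and $Z$, with $\|E\|\le\eta$ and $Z$ invertible, such that

$$
v^\top Z\,(G^{e_i}+E\otimes D_\mu^{e_i})\,v>0\qquad\text{for all }i\le n\text{ and }v\ne0. \tag{4}
$$

*Proof.* Let $e_*$ be the uniform mixture of $K^2+1$ copies of each $e_i$. Put $E=t\Lambda_{e_*}^{-1}$, with $t>0$ so small that $\|E\|\le\eta$. By (a),

$$
M+E\otimes I=\Lambda_{e_*}^{-1}(\Lambda_{e_*}M+tI) \tag{5}
$$

is invertible for all whitened features on $e_*$ of dimension at most $K$.

Write $\tilde G^e=G^e+E\otimes D_\mu^e$. For a tuple $v=(v^1,\dots,v^K)$ on $e$, define a $K\times K$ matrix by

$$
Q_e(v)_{lk}=\sum_j(v^l)^\top\tilde G^e_{kj}v^j .
$$

The set $\mathcal Q=\{Q_{e_i}(v):i\le n,\ \|v\|=1\}$ is compact. We claim that its convex hull does not contain zero.

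Otherwise, Carathéodory's theorem gives a convex combination $\sum_mp_mQ_{e_{i(m)}}(v_m)=0$ with at most $K^2+1$ terms. Place $\sqrt{p_m}\,v_m$ on the $m$-th copy of $e_{i(m)}$, and zero on all other copies. This defines a tuple $v\neq0$ on $e_*$ with $Q_{e_*}(v)=0$.

Let the columns of $\Phi$ be a $D_\mu$-orthonormal basis of the span of $v^1,\dots,v^K$, and write $v^j=\Phi\theta^j$. Since $Q_{e_*}(v)=0$, each vector $\sum_j\tilde G_{kj}v^j$ is annihilated by every $(v^l)^\top$, and hence by $\Phi^\top$. Thus $(M+E\otimes I)\Theta=0$ with $\Theta\ne0$. This contradicts the invertibility of (5).

By strict separation there is a matrix $Z$ with $\sum_{l,k}Z_{lk}Q_{lk}>0$ for all $Q\in\mathcal Q$, which is (4). A matrix with a positive definite quadratic form is invertible. Hence $Z\tilde G^{e_1}$ is invertible, and so is $Z$. ∎

### 3.2 From Monotone Rules to Chains

For chained TD one can take $E=0$ and $Z=\operatorname{diag}(1,t,t^2,\dots)$ in (4), with $t$ small. As more environments are included, $t$ must tend to zero. The same picture holds in general: the scales of the singular values of $Z$ determine the links.

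*Proof that (a) implies (b).* For each number of states, the matrices $G^e$ lie in a finite-dimensional space. Choose a sequence $e_1,e_2,\dots$ in $\mathcal E$ whose matrices are dense among those of $\mathcal E$, for every number of states.

Apply Proposition 1 to $e_1,\dots,e_n$ with $\eta=1/n$, obtaining $E_n$ and $Z_n$. Take singular value decompositions

$$
Z_n=U_n\Sigma_nV_n^\top,\qquad \Sigma_n=\operatorname{diag}(s_{n,1},\dots,s_{n,K}),\qquad s_{n,1}\ge\dots\ge s_{n,K}>0 .
$$

Pass to a subsequence along which $U_n\to U$, $V_n\to V$, and every ratio $s_{n,k+1}/s_{n,k}$ converges. Split $\{1,\dots,K\}$ into groups by cutting wherever this limit is zero.

Let $\bar s_{n,a}$ be the largest singular value in group $a$. On group $a$, the matrix $\Sigma_n/\bar s_{n,a}$ converges to a positive diagonal matrix $\Delta_a$. On all later groups it converges to zero. Let $\Delta$ be the direct sum of the $\Delta_a$.

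Fix $e=e_i$. The matrices $H_n=V_n^\top(G^e+E_n\otimes D^e_\mu)U_n$ converge to $H=V^\top G^eU$. For $n\ge i$, substituting $v=U_nw$ in (4) gives $w^\top\Sigma_nH_nw\ge0$ for every $w$.

Take $w=x+y$, with $x$ supported on group $a$ and $y$ on later groups. Divide by $\bar s_{n,a}$ and let $n\to\infty$. This gives

$$
x^\top\Delta Hx+x^\top\Delta Hy\ge0 .
$$

With $y=0$, this says that the $a$-th diagonal block of $\Delta H$ is monotone. Since $y$ can be multiplied by any real number, it also gives $x^\top\Delta Hy=0$ for all such $x$ and $y$.

Hence $LG^eU$ is a chain of monotone links, where $L=\Delta V^\top$. The matrices $L,U$ are invertible, and neither they nor the groups depend on $i$. Both conclusions are closed conditions on $G^e$, so they extend to all of $\mathcal E$. ∎

### 3.3 Links for Unrestricted Policies

For a word $\sigma=\sigma_0\cdots\sigma_{n-1}$ in the letters $\mu$ and $\pi$, with $n\ge1$, put

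$$
w_\sigma=\prod_{t:\,\sigma_t=\pi}\rho_t,\qquad Y_\sigma=\mathbb E[w_\sigma\phi_0\phi_n^\top]=\Phi^\top D_\mu P_{\sigma_0}\cdots P_{\sigma_{n-1}}\Phi .
$$

Call $\sigma$ *off-policy* if it contains $\pi$.

**Definition 4.** An *importance-sampling rule* has a key matrix of the form

$$
M=C\otimes X+\sum_\sigma\big(F_\sigma\otimes Y_\sigma+B_\sigma\otimes Y_\sigma^\top\big),
$$

with finitely many constant $K\times K$ coefficients. It has finitely many nonzero reward weights, each a polynomial in finitely many ratios $\rho_t$.

This includes $n$-step TD, chained $n$-step TD, GTD2 and TDC. The semi-gradient case is $B_\sigma=0$ for all $\sigma$. The form of $M$ is preserved under equivalence and under passing to a link. Together with Theorem 1, the next result therefore classifies the importance-sampling rules that are safe on all environments.

**Theorem 2.** An importance-sampling rule is monotone on all environments if and only if both of the following hold.

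**(i)** $B_\sigma=-F_\sigma^\top$ for every off-policy word $\sigma$.

**(ii)** For every real $\omega$, the matrix $T(\omega)=C+\sum_{n\ge1}(F_{\mu^n}+B_{\mu^n}^\top)e^{in\omega}$ has a positive semidefinite Hermitian part.

Condition (i) is the antisymmetric coupling seen in (3). Condition (ii) involves only the on-policy terms.

*Proof.* Put $N_\sigma=F_\sigma+B_\sigma^\top$, and regard $v$ as a function from states to $\mathbb R^K$. Then

$$
v^\top Gv=\mathbb E[v(S_0)^\top Cv(S_0)]+\sum_\sigma\mathbb E[w_\sigma\,v(S_0)^\top N_\sigma v(S_{|\sigma|})]. \tag{6}
$$

*Sufficiency.* Under (i), only on-policy words remain in (6). Write $T(\omega)=\sum_{n\ge0}T_ne^{in\omega}$. For a finitely supported sequence $x_t\in\mathbb R^K$, put $\hat x(\omega)=\sum_tx_te^{-it\omega}$. Parseval's identity and (ii) give

$$
\sum_{t,n}x_t^\top T_nx_{t+n}=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(\hat x^*T\hat x\big)\,d\omega\ge0 .
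$$

Apply this to $x_t=v(S_t)\mathbf 1\{1\le t\le m\}$. Take expectations, divide by $m$, and let $m\to\infty$. The left side converges to (6).

*Necessity of (i).* Fix an off-policy word $\sigma$ of length $n$. Use two actions. The target always takes the first, and the behaviour takes it with probability $\eta$.

The states are $0,\dots,n$ and a deterministic return path to $0$ that is longer than every word in the rule. State $t<n$ leads to $t+1$ under the first action if $\sigma_t=\pi$, and under the second action if $\sigma_t=\mu$. The other action leads to the start of the return path, as do both actions at state $n$.

Let $d$ be the stationary distribution. Since $\sigma$ contains $\pi$, we have $d(n)\le\eta\,d(0)$. Set $v(0)=u$, $v(n)=u'$, and $v=0$ elsewhere. Then

$$
\frac{v^\top Gv}{d(0)}=u^\top Cu+\frac{d(n)}{d(0)}\,u'^\top Cu'+\sum_{|\sigma'|=n}p_{\sigma'}\,u^\top N_{\sigma'}u',
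$$

where $p_{\sigma'}$ is the probability of moving from $0$ to $n$ by following the policies in $\sigma'$. We have $p_\sigma\ge(1-\eta)^n$, and $p_{\sigma'}\le\eta$ for $\sigma'\ne\sigma$. Letting $\eta\to0$ gives $u^\top Cu+u^\top N_\sigma u'\ge0$ for all $u,u'$. Hence $N_\sigma=0$.

*Necessity of (ii).* Take a deterministic cycle of $m$ states with a single action. Let $v(s)=\operatorname{Re}(\xi e^{i\omega s})$, where $\xi\in\mathbb C^K$ and $\omega$ is a multiple of $2\pi/m$ with $e^{2i\omega}\ne1$. By (i), expression (6) equals $\frac12\operatorname{Re}(\xi^*T(\omega)\xi)$. As $m$ varies these frequencies are dense, which proves (ii). ∎

**Corollary 1.** Let an importance-sampling rule be safe on all environments.

1. If it is semi-gradient, it is equivalent to a chain whose links do not involve $\pi$. All off-policy bootstrapping is on earlier links.
2. If it has a unique fixed point that predicts $v_\pi$ on every tabular problem, then some link has $B_\sigma=-F_\sigma^\top\ne0$ for an off-policy word $\sigma$.

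*Proof.* By Theorems 1 and 2, every link satisfies (i). If all $B_\sigma$ vanish, so do the off-policy $F_\sigma$ within each link. This proves the first claim.

For the second, suppose that no link involves $\pi$. Fix the MDP, the rewards, $\mu$ and the features. The key matrix is then block triangular, with constant invertible diagonal blocks and with entries polynomial in $\pi$. Its fixed point is therefore polynomial in $\pi$.

Now take two states with the actions "stay" and "switch", a uniform $\mu$, and reward $1$ in the first state only. Let $\pi$ stay in the first state with probability $x$ and always stay in the second. The value of the first state is $1/(1-\gamma x)$, which is not a polynomial in $x$. ∎

The $k$-step expedition value of Schmitt et al. follows $\pi$ for $k$ steps and $\mu$ thereafter. The proof shows that every safe semi-gradient importance-sampling rule has an objective of this general kind, containing boundedly many steps of $\pi$.

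## 4 Bias

Suppose now that $\rho_t\le\bar\rho$ for a known $\bar\rho>1$, and put $\beta=\bar\rho^{-1/2}$. Then $\mathbb E[\rho_0^2\mid S_0]\le\bar\rho$, so Cauchy–Schwarz gives $\|Y\|\le1/\beta$ for whitened features. If $\gamma<\beta$, ordinary off-policy TD is stable. We therefore assume $\gamma>\beta$.

In this setting a link may bootstrap off-policy on itself to a limited extent. We ask how much a semi-gradient rule can gain from this.

### 4.1 Measuring Bias

Let $\mathcal P$ be the set of problems with $\rho_t\le\bar\rho$, whitened features, and $v_\pi=\Phi\theta_\pi$ for some $\theta_\pi$. Call such a problem *benign* if $\|Y\|\le1$. Its projected Bellman operator is then a $\gamma$-contraction, as in the on-policy case.

**Definition 5.** A semi-gradient rule is *admissible* if it satisfies two conditions:

- It is stable on every problem in $\mathcal P$ with invertible $A_\pi$.
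- In each such environment, the conditional second moments of its weights given $A_{-1},A_{-2},\dots$ are bounded by one constant.

Its *bias* $\varepsilon$ is the least constant such that the limiting prediction satisfies

$$
\|\hat\theta-\theta_\pi\|\le\varepsilon\,\|\theta_\mu-\theta_\pi\|
$$

on all benign problems. Its *amplification* $\Gamma$ is the least such constant over all problems in $\mathcal P$ with invertible $A_\pi$. Either may be infinite.

The moment condition allows importance-sampled returns of any finite length, clipped traces and truncated emphatic weights. It excludes the untruncated emphatic trace. Our lower bounds use problems with $\theta_\mu=0$, so they also hold for errors measured relative to $\|\theta_\pi\|$.

Time-varying methods are covered at every finite time. Consider a finite run of semi-gradient expected updates from zero, with weights that satisfy the moment condition. Give each iterate its own value functions and regress them on the result of the preceding step. This is a stable chain whose fixed point is the run.

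### 4.2 Diagnostic Markov Decision Processes

We identify $\mathbb R^2$ with $\mathbb C$. A semi-gradient rule has *look-ahead* $n$ if $g_t^{kj}=0$ for $t>n$ and $h_t^k=0$ for $t\ge n$.

**Proposition 2.** Fix an admissible rule, $r\in(1/\gamma,1/\beta)$ and $\eta>0$. There are irreducible problems $\mathsf P_z\in\mathcal P$, indexed by complex $z$ with $|z|\le r$, that have two actions, two features and the following properties.

1. $Y$ is multiplication by $z$, while $\theta_\pi=1$ and $\theta_\mu=0$.
2. The rule acts through a complex $K\times K$ matrix $M(z)$ and a vector $b(z)\in\mathbb C^K$. Their entries are polynomials in $z$, of degree at most $n$ if the look-ahead is $n$.
3. $b(z_0)=0$ for some real $z_0\in(1,r)$ with $|z_0-1/\gamma|<\eta$.

The construction is in the appendix. At $z_0$ the rule receives no reward signal. Because it depends holomorphically on $z$, this one failure constrains its behaviour on all the other problems. Gradient TD escapes the argument because $Y^\top$ is multiplication by $\bar z$.

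**Proposition 3.** In Proposition 2, $\det M(z)\ne0$ for $|z|\le r$. Hence the error

$$
f(z)=1-c^\top M(z)^{-1}b(z)
$$

is holomorphic on this disc. It satisfies $f(z_0)=1$, $|f|\le\varepsilon$ on $|z|=1$, and $|f|\le\Gamma$ on $|z|=r$.

*Proof.* On the circle $|z|=r$, the matrix $A_\pi=1-\gamma z$ is invertible, so the rule is stable. Thus $\det(M(z)+sI)\ne0$ on this circle for every $s\ge0$. By the argument principle, the number of zeros inside the circle does not depend on $s$. It is zero for large $s$, and therefore for $s=0$. The remaining claims follow from Proposition 2 and Definition 5. ∎

### 4.3 Optimality of Chained TD

**Theorem 3.** Every admissible rule, with any number of value functions and any look-ahead, has $\varepsilon>0$ and

$$
\Gamma\ \ge\ \varepsilon^{-\kappa},\qquad \kappa=\frac{\log(\gamma/\beta)}{\log(1/\gamma)} .
$$

The $k$-th value function of chained TD attains equality, with $\varepsilon=\gamma^k$ and $\Gamma=(\gamma/\beta)^k$.

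*Proof.* If $\varepsilon=0$, then $f$ vanishes identically, which contradicts $f(z_0)=1$. We may assume $\Gamma<\infty$, and then $\varepsilon\le\Gamma$ is finite too. Hadamard's three-circles theorem with radii $1<z_0<r$ gives

$$
0\le\log(r/z_0)\,\log\varepsilon+\log z_0\,\log\Gamma .
$$

Let $\eta\to0$, so that $z_0\to1/\gamma$, and then let $r\to1/\beta$. This proves the inequality.

For chained TD, (1) gives $\varepsilon\le\gamma^k$ and $\Gamma\le(\gamma/\beta)^k$. Since $(\gamma^k)^{-\kappa}=(\gamma/\beta)^k$, the inequality forces equality in both. ∎

For $\gamma=0.99$ and $\bar\rho=2$ we have $\kappa\approx33.5$, so $\varepsilon\le1/2$ implies $\Gamma>10^{10}$. The problems that witness this are well conditioned. Their matrix $A_\pi$ is a scaled rotation with singular value at least $\gamma r-1\approx0.4$.

### 4.4 The Shortest Chain

Chained TD is not optimal in length. Let

$$
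\tau=\frac{\gamma-\beta}{1-\gamma\beta}<\gamma .
$$

Learn $v^0$ on-policy as before. For $k\ge1$, update $\theta^k$ by $\alpha\rho_t\delta^k_t\phi_t$, where

$$
\delta_t^k=(1+\beta\tau)R_{t+1}+\beta v^k(S_{t+1})+\tau\big(v^{k-1}(S_{t+1})-\beta v^{k-1}(S_t)\big)-v^k(S_t). \tag{7}
$$

Each link bootstraps on itself with discount $\beta$, and $\beta=0$ recovers chained TD. Expanding a value function around a smaller discount appears in Tang et al. (2021). The coefficients in (7) make this expansion optimal.

**Theorem 4.** Every admissible rule with $K$ value functions and look-ahead $n$ has $\varepsilon\ge\tau^{nK}$. The chain (7) with $K$ value functions is admissible, has look-ahead one, and has $\varepsilon\le\tau^{K-1}$.

*Proof.* For the lower bound we use the classical growth estimate for rational functions with prescribed poles (Walsh 1935). Put $N=nK$. By the Schur complement formula,

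$$
f(z)=\det\begin{pmatrix}M(z)&b(z)\\c^\top&1\end{pmatrix}\Big/\det M(z).
$$

Both determinants have degree at most $N$. By Proposition 3 we can write

$$
f(z)=\frac{q(z)}{\prod_{j=1}^N(1-a_jz)},\qquad \deg q\le N,\qquad |a_j|<1/r,
$$

where some $a_j$ may be zero.

The function $q(z)/\prod_j(z-\bar a_j)$ is holomorphic on $|z|\ge1$, including at infinity. On the unit circle its modulus is $|f|$. Put $t=1/z_0$. The maximum principle and $f(z_0)=1$ give

$$
\varepsilon\ \ge\ \prod_{j=1}^N\frac{|t-a_j|}{|1-t\bar a_j|}\ \ge\ \Big(\frac{t-1/r}{1-t/r}\Big)^N .
$$

The second inequality follows from the identity

$$
1-\frac{|t-a|^2}{|1-t\bar a|^2}=\frac{(1-t^2)(1-|a|^2)}{|1-t\bar a|^2}.
$$

It shows that each factor is at least $(t-|a_j|)/(1-t|a_j|)$, which decreases in $|a_j|$. Letting $t\to\gamma$ and $1/r\to\beta$ proves the lower bound.

The off-policy links of (7) have key matrix $X-\beta Y$. For $v=\Phi\theta\ne0$, stationarity gives

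$$
2\theta^\top(X-\beta Y)\theta=\mathbb E\big[(v(S_1)-\beta\rho_0v(S_0))^2\big]+\mathbb E\big[(1-\beta^2\rho_0^2)v(S_0)^2\big].
$$

Both terms are nonnegative conditionally on $S_0$. Suppose that both vanish, and consider a state maximising $|v|$. There $\mathbb E[\rho_0^2\mid S_0]=\bar\rho$, so some action has ratio $\bar\rho$. After that action $|v(S_1)|=|v(S_0)|/\beta$, which contradicts maximality. Hence the links are positive definite and the chain is stable. Its weights are bounded, so it is admissible.

For the bias, take $X=I$ and $b_\pi=(I-\gamma Y)\theta_\pi$. The identity $\beta+\tau=\gamma(1+\beta\tau)$ turns the fixed-point equation of (7) into

$$
\theta^k-\theta_\pi=\tau\,(Y-\beta I)(I-\beta Y)^{-1}(\theta^{k-1}-\theta_\pi).
$$

If $\|Y\|\le1$, then for every $x$,

$$
\|(I-\beta Y)x\|^2-\|(Y-\beta I)x\|^2=(1-\beta^2)(\|x\|^2-\|Yx\|^2)\ge0 .
$$

Each of the $K-1$ off-policy links therefore multiplies the norm of the error by at most $\tau$. ∎

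For $\gamma=0.99$ and $\bar\rho=2$, chained TD needs 460 value functions to reach $\varepsilon\le0.01$. The chain (7) reaches it with 80, and no admissible one-step rule does so with fewer than 79.

## 5 Conclusion

We have classified the linear TD rules whose expected updates are safe for all features. The results have three consequences for algorithm design:

- Up to a constant recombination, monotonicity and chaining account for every such rule. A search for new rules can be restricted to chains of monotone links without loss.
- For importance-sampling rules and unrestricted policies, the target policy enters either between links or through the antisymmetric coupling of gradient TD. Exact prediction requires the latter.
- Among admissible semi-gradient rules, chained TD has the best possible amplification for its bias. The chain (7) has the best possible one-step length, up to one value function.

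These results concern expected updates whose weights do not depend on the features or the current estimates. They do not cover normalised updates, learned density ratios or line searches, and they do not compare sampling variances. It remains open whether a similar classification holds for such adaptive methods, or for control, where the target policy changes with the values.

## Appendix: Details on the Diagnostic MDPs

We prove Proposition 2. Choose $\lambda\in(r,1/\beta)$. Choose $m\ge3$ so large that the convex hull of the $m$-th roots of unity, scaled by $\lambda$, contains a closed disc about zero of some radius $r'>r$.

### A.1 Ladders

A *ladder* has a height $T$ and complex multipliers $y_0,\dots,y_{T-1}$ of modulus at most $r'$. We set $y_\ell=0$ for $\ell\ge T$. Its states are pairs $(\ell,\zeta)$ of a level $0\le\ell\le T$ and a phase $\zeta$, which is an $m$-th root of unity.

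An environment is built from finitely many ladders $y^i$ of heights $T_i$, probabilities $p_i>0$, and one further state $\bot$. There are two actions.

- *Climb* moves $(\ell,\zeta)$ to $(\ell+1,\zeta\xi)$ on the same ladder. Here $\xi$ is an independent random $m$-th root of unity with $\mathbb E[\lambda\bar\xi]=y_\ell$. From the top level, and from $\bot$, it leads to $\bot$.
- *Restart* moves to level $0$ of ladder $i$ with probability $p_i$, with a fresh uniform phase.

The target always climbs. The behaviour climbs with probability $\beta^2=1/\bar\rho$ in every state. The actions are therefore independent, and the weights of the rule are functions of the actions alone. The behaviour's Markov chain is irreducible. Its phases are uniform at every level, and its stationary distribution does not depend on the multipliers.

The features are $\phi(\ell,\zeta)=\sqrt{2\nu}\,\lambda^\ell\zeta\in\mathbb C$ and $\phi(\bot)=0$, so that $v_\theta=\operatorname{Re}(\theta\bar\phi)$. Since $\mathbb E\zeta^2=0$, the matrix $X$ is a multiple of the identity. Choose $\nu>0$ so that $X=I$.

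At level $\ell$, climbing has reward $\operatorname{Re}((1-\gamma y_\ell)\bar\phi)$, and restarting has $-1/(\bar\rho-1)$ times this reward. Write $\chi(a)$ for the factor $1$ or $-1/(\bar\rho-1)$ of action $a$. Rewards at $\bot$ are zero.

The expected reward under $\mu$ vanishes in every state, so $\theta_\mu=0$. At level $\ell$ we have $P_\pi v_\theta=v_{y_\ell\theta}$. Hence $\operatorname{Re}\bar\phi$ solves the Bellman equation of $\pi$, and $\theta_\pi=1$.

### A.2 The Expected Update

Let $\ell_0$ be the number of consecutive climbs immediately before time $0$. Let $\mathcal C_{\ell,n}$ be the event that $\ell_0=\ell$ and that $A_0,\dots,A_{n-1}$ are all climbs.

Condition on all actions and on the ladder drawn at the last restart before time $0$. On $\mathcal C_{\ell,n}$ with $\ell\le T$, the conditional expectation of $\phi_0v_\theta(S_n)$ is

$$
\nu\lambda^{2\ell}\,y_\ell\cdots y_{\ell+n-1}\,\theta ,
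$$

where an empty product equals one. If $\ell>T$, then $\phi_0=0$. If a restart intervenes, the fresh phase makes the expectation zero. The same reasoning applies to $\phi_0R_{n+1}$.

For a sequence of weights $g=(g_n)_{n\ge0}$, put $a_g(\ell,n)=\lambda^{2\ell}\,\mathbb E[g_n\mathbf 1_{\mathcal C_{\ell,n}}]$. Conditional Cauchy–Schwarz and the moment condition give

$$
|a_g(\ell,n)|\le\text{const}\cdot(\lambda\beta)^{2\ell}\beta^n . \tag{8}
$$

Write $a_{kj}$ for the array of the weights $g_n^{kj}$, and $a_k$ for that of $\chi(A_n)h^k_n$. Then

$$
M_{kj}=\nu\sum_ip_i\sum_{\ell\le T_i}\sum_{n\ge0}a_{kj}(\ell,n)\,y^i_\ell\cdots y^i_{\ell+n-1},\qquad b_k=\nu\sum_ip_iW_k(y^i), \tag{9}
$$

where, for a ladder $y$ of height $T$,

$$
W_k(y)=\sum_{\ell\le T}\sum_{n\ge0}a_k(\ell,n)\,y_\ell\cdots y_{\ell+n-1}(1-\gamma y_{\ell+n}).
$$

These sums are finite because $y_T=0$. In the same way, $Y$ is multiplication by

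$$
\frac{\sum_ip_i\sum_{\ell\le T_i}(\lambda\beta)^{2\ell}y^i_\ell}{\sum_ip_i\sum_{\ell\le T_i}(\lambda\beta)^{2\ell}} . \tag{10}
$$

### A.3 Cancelling the Reward Signal

**Lemma 1.** Let $\mathcal I\subset(0,r')$ be a closed interval of positive length centred at $1/\gamma$, and let $T_0\ge1$. There are finitely many ladders of height at least $T_0$, with multipliers in $\mathcal I$, and probabilities $p_i>0$, for which $b=0$.

*Proof.* Let $\mathcal W\subset\mathbb R^K$ be the set of vectors $W(y)$ of such ladders. Suppose that zero is not in its convex hull. Separating within the span of $\mathcal W$ gives a vector $u$ with $u^\top w\ge0$ for all $w\in\mathcal W$, and with $u^\top w>0$ for some $w\in\mathcal W$.

Put $a=\sum_ku_ka_k$. For infinite sequences $y\in[-\lambda,\lambda]^{\mathbb N}$, define

$$
J(y)=\sum_{\ell,n\ge0}a(\ell,n)\,y_\ell\cdots y_{\ell+n-1}(1-\gamma y_{\ell+n}).
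$$

By (8) and $\lambda\beta<1$, the series converges absolutely and uniformly. Thus $J$ is continuous in the product topology and affine in each coordinate.

For $y\in\mathcal I^{\mathbb N}$, truncate $y$ to ladders of increasing height. By dominated convergence their values $u^\top W$ tend to $J(y)$, so $J(y)\ge0$. Also, $J$ vanishes at the constant sequence $1/\gamma$.

Fix all but finitely many coordinates at $1/\gamma$. In the remaining coordinates $J$ is a multi-affine polynomial, so its average over the box with sides $\mathcal I$ equals its value at the centre, which is zero. Being nonnegative on the box, this polynomial vanishes identically. By continuity, $J=0$ on all of $[-\lambda,\lambda]^{\mathbb N}$.

Now set all coordinates outside $\{\ell,\dots,\ell+n\}$ to zero. The coefficient of $y_\ell\cdots y_{\ell+n}$ in $J$ is $a(\ell,n+1)-\gamma a(\ell,n)$, and it must vanish. Hence $a(\ell,n)=\gamma^na(\ell,0)$. Since $\gamma>\beta$, the bound (8) forces $a=0$. Then $u^\top w=0$ on all of $\mathcal W$, a contradiction. ∎

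### A.4 Proof of Proposition 2

Fix a small $\delta>0$. Apply Lemma 1 with $\mathcal I=[(1-\delta)/\gamma,(1+\delta)/\gamma]$, and with $T_0$ so large that $(\lambda\beta)^{2T_0}\le\delta$. Let $z_0$ be the value of (10) for the resulting ladders. The top levels carry at most a fraction $\delta$ of the weight in (10), so

$$
(1-\delta)^2/\gamma\le z_0\le(1+\delta)/\gamma .
$$

For sufficiently small $\delta$ we have $z_0\in(1,r)$, $|z_0-1/\gamma|<\eta$, and $r(1+\delta)/(1-\delta)^2\le r'$.

Define $\mathsf P_z$ by replacing each multiplier $y^i_\ell$ with $(z/z_0)\,y^i_\ell$. For $|z|\le r$ these have modulus at most $r'$, so they define valid ladders. By (10), $Y$ is multiplication by $z$. By (9), $M(z)$ and $b(z)$ are polynomials in $z$ with the stated degrees. Finally, $b(z_0)=0$ by Lemma 1. ∎
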